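# Sharp limits on the effect of degree heterogeneity on the stability of directed complex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear stability of a large system of interacting components is decided by the leading eigenvalue of its interaction matrix. Baron derived equations for the spectrum on a network with uncorrelated, heterogeneous degrees, and studied stability by expanding them in the relative degree variance $s^2$. We prove bounds that need no expansion and hold for every bounded law of the relative degrees. Let reciprocal weights have zero mean and correlation $\Gamma\in(-1,1)$, scaled so that the homogeneous network has leading eigenvalue $1+\Gamma$. The leading real part is at least $(1+\Gamma)\sqrt{1+s^2}$ if $\Gamma\ge0$, and at most this value if $\Gamma\le0$. Both bounds are attained. For $\Gamma<0$ it is never below $(1+\Gamma)/(1-\Gamma)$. Heterogeneity therefore improves stability by less than a factor of two, and an exactly solvable family shows that this factor is approached as $\Gamma\to-1$. For $\Gamma<0$ and small $s$ we also find a most stable degree law. It follows that heterogeneity can stabilise precisely when $\Gamma<0$, and not only below the perturbative threshold $1-\sqrt2$. We prove that the quantity bounded is the large-size limit of the leading real part when the weights are bounded with a bounded density, the non-zero expected degrees are comparable, and the mean degree is at least $(\log N)^9$.

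## I. Introduction

Since the work of May [1], random matrices have been used to ask which features of a large dynamical system make its equilibria stable. When all components are statistically alike, the answer is given by the elliptic law [2] and its outlier [3]. With the interaction strength normalised to one, the bulk of the spectrum ends at $1+\Gamma$, where $\Gamma$ is the correlation between reciprocal interactions. A mean interaction $\mu>1$ adds an outlier at $\mu+\Gamma/\mu$.

In most networks, however, some components have many more partners than others. Baron [4] used the replica method to obtain equations for the spectrum of a well-connected network with a general degree distribution. Expanding in the relative degree variance $s^2$, he found the bulk edge

$$\lambda_{\rm edge}\approx(1+\Gamma)\Big[1+\frac{s^2}{2}(1+2\Gamma-\Gamma^2)\Big], \tag{1}$$

and concluded that heterogeneity stabilises for $\Gamma<1-\sqrt2$ and destabilises otherwise. For $\Gamma=0$ he obtained the exact value $\sqrt{1+s^2}$, in line with Ref. [5]. Poley, Galla and Baron [6] extended the expansion to general profiles. Bousseyroux and Potters [7] gave boundary equations for deterministic matrices multiplied by elliptic ones. Stabilisation of predator–prey networks by moderate heterogeneity was seen numerically in Ref. [8]. Ref. [9] found it, together with oscillatory instabilities, on sparse graphs.

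On the rigorous side, Erdős, Krüger and Renfrew [10] confined the spectrum of dense centred matrices with elliptic correlations and a variance profile. Elliptic laws are known for sparse matrices [11] and for doubly stochastic profiles [12], but in those models all rows have the same total variance. Ref. [13] treats heterogeneous degrees with independent directed edges. To our knowledge, none of these works says how large the effect of heterogeneity can be when $\Gamma\neq0$.

In this work we address that question for all bounded laws of the relative degrees. Our main result is that no such law can halve the leading real part, and that the constant $1/2$ is optimal. We also prove sharp bounds at fixed $s^2$. They show that Eq. (1) can have the wrong sign even for arbitrarily small $s$, and for $\Gamma<0$ we replace it with a formula that is uniform in the degree law. The optimum over all degree laws at a fixed $\Gamma<0$ is enclosed between two explicit bounds, but is not determined exactly.

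Section II defines the ensemble, and Section III identifies the limit of its leading eigenvalue. Section IV gives the general bounds. Section V corrects the small-heterogeneity theory, and Section VI presents the exactly solvable family. Section VII draws the consequences for stability, and Section VIII lists open questions. The proofs are in the Supplemental Material (SM).

## II. Random matrix ensemble

### A. Network and weights

We use the ensemble of Ref. [4] with interaction strength $\sigma=1$. Node $i\in\{1,\dots,N\}$ has expected degree approximately $px_i$. Each pair $i<j$ is linked independently with probability $f_{ij}=px_ix_j/N$. A link carries the weights

$$a_{ij}=\frac{\mu}{p}+\frac{\xi_{ij}}{\sqrt p},\qquad a_{ji}=\frac{\mu}{p}+\frac{\xi_{ji}}{\sqrt p}. \tag{2}$$

The real pairs $(\xi_{ij},\xi_{ji})$ are independent copies of a fixed pair with means $0$, variances $1$ and correlation $\Gamma\in(-1,1)$. They are independent of the network. All other entries of $a$ vanish.

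A *degree law* is a probability measure $\nu$ on $[0,\infty)$ with bounded support and mean one. We write $\langle\cdot\rangle$ for the average over $x\sim\nu$, and put

$$s^2=\langle(x-1)^2\rangle,\qquad S=\langle x^2\rangle=1+s^2 .$$

When $\Gamma<0$ we write $g=-\Gamma$.

### B. Assumptions for the large-$N$ limit

The following assumptions are needed only for Theorem 1.

* **(A1)** The pair $(\xi_{ij},\xi_{ji})$ is bounded and has a bounded density on $\mathbb R^2$.
* **(A2)** $p\ge(\log N)^9$, and $f_{ij}\le1$ for all $i\ne j$.
* **(A3)** The empirical law of the $x_i$ converges weakly to a degree law $\nu$. Every $x_i$ lies in $\operatorname{supp}\nu$, and the positive part of this support is bounded away from zero.

## III. Calculating the leading eigenvalue

### A. The self-consistent equation

Outside the bulk, the resolvent at a node of relative degree $x$ is described by [4]

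$$G_x(\omega)=\frac1{\omega-\Gamma xA(\omega)},\qquad A=\langle xG_x\rangle. \tag{3}$$

For $\Gamma\ne0$, rescaling $\omega$ by $\sqrt\Gamma$ turns Eq. (3) into the Dyson equation of a Hermitian matrix with variances $x_ix_j/N$. The solution that vanishes at infinity therefore has the form [14, 15]

$$G_x(\omega)=\int\frac{\rho_x(du)}{\omega-\sqrt\Gamma\,u},$$

where the $\rho_x$ are symmetric probability measures on a common bounded interval.

Let $I=\sqrt\Gamma\,\operatorname{supp}\langle\rho_x\rangle$. This compact set is real if $\Gamma\ge0$ and imaginary if $\Gamma\le0$. Off $I$, and for $x\in\operatorname{supp}\nu$, the function $G_x$ is analytic, commutes with complex conjugation, and satisfies $|G_x|\le1/\operatorname{dist}(\omega,I)$. Also $\operatorname{Re}G_x>0$ on every half-plane $\mathbb H_\lambda=\{\operatorname{Re}\omega>\lambda\}$ that misses $I$.

Define

$$T=\langle x^2|G_x|^2\rangle,\qquad B=\langle x^2G_x\rangle,\qquad h=\langle x|G_x|^2\rangle .$$

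Averaging $x=xG_x(\omega-\Gamma xA)$ and $xG_x=x|G_x|^2(\bar\omega-\Gamma x\bar A)$ gives

$$1/A=\omega-\Gamma B, \tag{4}$$

$$(1+\Gamma T)\operatorname{Re}A=h\operatorname{Re}\omega,\qquad(1-\Gamma T)\operatorname{Im}A=-h\operatorname{Im}\omega. \tag{5}$$

The Cauchy–Schwarz inequality gives

$$|A|^2\le T,\qquad|B|^2\le ST. \tag{6}$$

### B. Bulk edge and outliers

The curve $T=1$ is the bulk boundary of Ref. [4], and $\mu B=1$ is its outlier equation. We do not assume that their rightmost solutions are real. We define

$$\Lambda=\inf\{\lambda>0:\ \mathbb H_\lambda\cap I=\emptyset\text{ and }T\le1\text{ on }\mathbb H_\lambda\},$$

$$\Lambda_\mu=\inf\{\lambda>\Lambda:\ \mu B\ne1\text{ on }\mathbb H_\lambda\}.$$

Thus $\Lambda_\mu\ge\Lambda_0=\Lambda$. Since $T$ is subharmonic and vanishes at infinity, $T<1$ on $\mathbb H_\Lambda$.

**Theorem 1.** *Under (A1)–(A3), the largest real part of an eigenvalue of $a$ converges in probability to $\Lambda_\mu$.*

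The proof is in SM Sections S6–S8. All remaining results concern $\Lambda$ and $\Lambda_\mu$, and none of their constants depends on the support of $\nu$.

## IV. General results

### A. Comparison with a diluted homogeneous network

The simplest law with $\langle x^2\rangle=S$ describes a homogeneous network together with isolated nodes:

$$\nu=(1-1/S)\,\delta_0+(1/S)\,\delta_S. \tag{7}$$

Here $\omega=1/A+\Gamma SA$, $T=S|A|^2$ and $B=SA$. Hence $\Lambda_\mu$ equals

$$L(\mu,S)=\begin{cases}(1+\Gamma)\sqrt S,&\mu\sqrt S\le1,\\ S\mu+\Gamma/\mu,&\mu\sqrt S>1.\end{cases}$$

This is increasing in $S$, and $S=1$ recovers the elliptic law and its outlier. The law (7) turns out to be extremal.

**Theorem 2.** *For every degree law and every real $\mu$,*

$$\Lambda_\mu\ge L(\mu,1+s^2)\quad\text{if }\Gamma\ge0,\qquad\Lambda_\mu\le L(\mu,1+s^2)\quad\text{if }\Gamma\le0 .$$

*Equality holds for the law (7). If $\mu\ge1$, then also $\Lambda_\mu\ge\mu+\Gamma/\mu$ for either sign of $\Gamma$.*

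At $\Gamma=0$ the two inequalities together give the universal circle radius and outlier of Ref. [4].

For $\Gamma>0$ there is no upper bound in terms of $s$. Indeed, for real $\lambda>\Lambda$ the positivity of $G_x$ gives $\lambda>\Gamma xA\ge\Gamma x/\lambda$ on $\operatorname{supp}\nu$. So $\Lambda^2\ge\Gamma\max\operatorname{supp}\nu$, however rare the hubs are.

### B. A limit to stabilisation

For predator–prey interactions, the degree law can lower $\Lambda$, but only by a bounded factor.

**Theorem 3.** *For $\Gamma=-g<0$,*

$$\frac{1-g}{1+g}\ \le\ \inf_\nu\Lambda\ \le\ \frac{1-g}{2\sqrt g}, \tag{8}$$

*where the infimum is over all degree laws. Consequently $\Lambda_\mu>\tfrac12L(\mu,1)$ for all $\Gamma\in(-1,1)$, all real $\mu$ and all degree laws. The constant $\tfrac12$ cannot be increased.*

The ratio of the two bounds in Eq. (8) is $1+O((1-g)^2)$ as $g\to1$. At $\Gamma=-0.8$, the homogeneous network has $\Lambda=0.2$, while the infimum lies between $0.1111$ and $0.1119$.

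The lower bound comes from reading Eq. (5) as a statement about phases. The condition $T\le1$ along a vertical line forces a minimum phase lag on $A$ at every frequency. A dispersion relation of Kramers–Kronig type converts this into a lower bound on $A$ along the real axis. That bound must be compatible with $A^2\le T\le1$. The details are in SM Section S3.

## V. Corrections to the small-heterogeneity theory

### A. The most stable network of given heterogeneity

**Theorem 4.** *Let $\Gamma=-g<0$, and let $t\ge0$ solve $t^3+(1+g)t=gs$. Every degree law of variance $s^2$ satisfies*

$$\Lambda\ge\ell(s):=(1-g-t^2)\sqrt{1+t^2}. \tag{9}$$

*There is $s_0(g)>0$ such that, for $0<s\le s_0(g)$, equality holds for a law with two positive atoms. Moreover, as $s\to0$ at fixed $\Gamma<0$, uniformly over degree laws,*

$$\Lambda=(1+\Gamma)\Big[1+\frac12\big\langle(x-1)^2\psi(x)\big\rangle\Big]+O(s^4),\qquad\psi(x)=\frac{(1+\Gamma)^2-2\Gamma^2x}{(1+\Gamma-\Gamma x)^2}. \tag{10}$$

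Since $\psi(1)=1+2\Gamma-\Gamma^2$, Eq. (1) is recovered when the variance comes from degrees close to the mean. This is so for the uniform and equally weighted dichotomous laws tested in Ref. [4].

In general, $\psi$ takes every value between $-\Gamma^2/(1-\Gamma^2)$ and $1$. It changes sign at

$$x_c=\frac{(1+\Gamma)^2}{2\Gamma^2}.$$

To first order, variance carried by relative degrees above $x_c$ stabilises, and variance carried by those below $x_c$ destabilises. The value $\Gamma=1-\sqrt2$ is the point at which $x_c=1$.

### B. Leading eigenvalues away from the real axis

Ref. [4] locates the bulk edge by solving $T=1$ on the real axis. SM Section S4 justifies this for $\Gamma<0$ and small $s$. For large $s$ it can fail by an arbitrarily large factor.

**Proposition 5.** *Let $\Gamma=-g<0$. Let $\nu$ be a two-point degree law with an atom of mass $g/(2X)$ at $X>1$. Then $T(\lambda)<1$ for every real $\lambda\ge2$, whereas $\Lambda\ge(1-g)\sqrt{gX}/8$.*

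For large $X$ the rightmost points of the bulk are therefore non-real, and the instability is oscillatory. Ref. [9] observed such behaviour on sparse graphs.

## VI. Diverging degree heterogeneity: an exactly solvable family

For $0<\alpha<1$, let

$$\nu_\alpha(dx)=\frac{(1-\alpha)\sqrt{(x-x_-)(x_+-x)}}{2\pi\alpha x^3}\,dx,\qquad x_\pm=(1\mp\sqrt\alpha)^{-2}.$$

The measure $x\,\nu_\alpha(dx)$ is the law of $1/Y$, where $Y$ has the Marchenko–Pastur law with mean one and ratio $\alpha$. Thus $\nu_\alpha$ is a degree law, with $s^2=\alpha/(1-\alpha)$.

**Proposition 6.** *Let $\Gamma=-g<0$ and $\nu=\nu_\alpha$, and let $\rho$ be the positive root of $\rho^2-(1-\alpha)\rho-\alpha g^2=0$. In the right half-plane, the set $\{T\ge1\}$ is half of a filled ellipse centred at the origin. Its real and imaginary semi-axes are*

$$\Lambda=\frac{\rho-g^2}{(\rho+g)\sqrt\rho}\qquad\text{and}\qquad\frac{\rho-g^2}{(\rho-g)\sqrt\rho}. \tag{11}$$

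As $\alpha\to0$, Eq. (11) agrees with Eq. (1) to first order. As $\alpha\to1$, we have $\rho\to g$, and the ellipse opens into the vertical strip

$$|\operatorname{Re}\omega|\le\frac{1-g}{2\sqrt g}.$$

This proves the upper bound in Eq. (8).

The degree laws converge to the scale-free density $\sqrt{x-1/4}/(\pi x^3)$ on $x\ge1/4$, which does not depend on $\Gamma$. Its size-biased version is the free $1/2$-stable law, whose free product with a semicircle is known to be a Cauchy law [16]. Theorem 1 applies to each $\nu_\alpha$. We do not claim it for the unbounded limit.

## VII. Applications: how much the network can matter for stability

Consider the linearised dynamics $\dot u=-u+\sigma au$ of an ecosystem or a neural network. Under (A1)–(A3), the equilibrium is stable with high probability for $0<\sigma<\sigma_c=1/\Lambda_\mu$, and unstable for $\sigma>\sigma_c$. Let $\sigma_c^{\rm hom}$ be the threshold of the homogeneous network. Theorems 2 and 3 give the following bounds.

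| Interactions | Ratio $\sigma_c/\sigma_c^{\rm hom}$ |
|---|---|
| $\mu=0$, $\Gamma\ge0$ | at most $(1+s^2)^{-1/2}$ |
| $\mu=0$, $\Gamma<0$ | between $(1+s^2)^{-1/2}$ and $1-\Gamma$ |
| $\mu\ge1$, any $\Gamma$ | at most $1$ |

The first and third rows extend the qualitative conclusions of Ref. [4] to arbitrary heterogeneity. The second row changes them. For every $\Gamma\in(-1,0)$ and every sufficiently small $s>0$, the law (7) is less stable than the homogeneous network. The two-point law of Theorem 4, with the same $s$, is more stable. For predator–prey interactions, therefore, $s^2$ and $\Gamma$ do not determine even the sign of the effect.

## VIII. Outlook

Two questions remain. The first is the exact value of the infimum in Eq. (8) at fixed $g$. For $g\le1/4$ the upper bound there is not optimal, since Theorem 4 gives laws with $\Lambda<1-g$.

The second concerns correlations between the degrees of neighbours. Our proof of the lower bound uses the product form of $f_{ij}$. It would be useful to know which correlated networks obey a similar limit.

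---

# Supplemental Material

## S1. Overview

Sections S2–S5 analyse Eq. (3) and prove Theorems 2–4 and Propositions 5 and 6. They do not use Theorem 1, and they show in particular that $\Lambda>0$.

Sections S6–S8 prove Theorem 1 by adapting established methods, which are credited where they are used. There $c$ and $C$ denote positive constants independent of $N$, and "with high probability" means with probability tending to one.

## S2. Comparison with the diluted network

We prove Theorem 2. For real $\lambda>\Lambda_\mu$, the numbers $G_x$, $A$ and $B$ are positive. Also $\mu B<1$, because $\mu B$ tends to $0$ at infinity and never equals $1$ on $(\Lambda_\mu,\infty)$.

### A. Lower bounds

Let $\Gamma\ge0$ and $\lambda>\Lambda_\mu$. Then $G_x$ is non-decreasing in $x$. Chebyshev's association inequality for the probability measure $x\,\nu(dx)$ gives $B\ge SA$. By Eq. (4),

$$\lambda\ge S/B+\Gamma B .$$

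The right-hand side decreases on $0<B\le\sqrt S$. We have $B\le\sqrt S$ by Eq. (6), and $\mu B<1$. Hence $\lambda\ge L(\mu,S)$. For $\mu\ge1$ this is at least $\mu+\Gamma/\mu$.

Let $\Gamma=-g<0$ and $\mu\ge1$. Now $xG_x$ increases in $x$, so the same inequality for $\nu$ gives $B\ge A$. Hence $\lambda\ge1/B-gB>\mu-g/\mu$.

### B. Upper bound for the bulk

If $\Gamma=0$, then $T=S/|\omega|^2$ and $B=S/\omega$, so $\Lambda_\mu=L(\mu,S)$. Let $\Gamma=-g<0$. We may suppose that $\Lambda>0$. Since $T$ is continuous on $\mathbb H_0$ and vanishes at infinity, there is a point $\omega$ with $\operatorname{Re}\omega=\Lambda$ and $T(\omega)=1$.

At this point put

$$\kappa=1/h,\qquad R=\kappa|A|,\qquad c=\cos(2\arg A),\qquad u=g(x/\kappa-1).$$

Here $c>-1$, because $\operatorname{Re}A>0$. Eq. (5) gives $\omega=\kappa(\bar A-gA)$, and hence $1/G_x=\kappa(\bar A+uA)$. With $D=1+2cu+u^2$, it follows that

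$$|G_x|^{-2}=R^2D,\qquad\Lambda^2=(1-g)^2R^2\,\frac{1+c}2 .$$

The relations $T=1$ and $h=1/\kappa$ become $\langle x^2/D\rangle=R^2$ and $\langle xu/D\rangle=0$.

If $c\le0$, then $D\ge1-c^2\ge1+c$, so $R^2(1+c)\le S$. If $c\ge0$, then

$$S=\Big\langle\frac{x^2(1+2cu+u^2)}D\Big\rangle\ge R^2+2c\Big\langle\frac{x(x-\kappa)u}D\Big\rangle\ge R^2,$$

since $(x-\kappa)u\ge0$. In both cases $\Lambda\le(1-g)\sqrt S\le L(\mu,S)$.

### C. Upper bound for the outliers

Let $\Gamma=-g<0$, and let $\omega\in\mathbb H_\Lambda$ satisfy $\mu B=1$. Since $\operatorname{Re}B>0$, we have $\mu>0$. Eq. (6) gives $1\le\mu^2ST<\mu^2S$, so $L(\mu,S)=S\mu-g/\mu$. By Eq. (4), $1/A=\omega+g/\mu$.

If $\omega$ is real, then $G_x$ decreases in $x$, so $B\le SA$. This says that $\omega\le S\mu-g/\mu$.

If $\omega$ is not real, write

$$\frac1\mu=B=T\bar\omega+g\langle x^3|G_x|^2\rangle\bar A=T\bar\omega+k\Big(\omega+\frac g\mu\Big),$$

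where $k=g|A|^2\langle x^3|G_x|^2\rangle$ is real. The imaginary part gives $k=T$. The real part then gives

$$2\operatorname{Re}\omega+\frac g\mu=\frac1{\mu T}\le S\mu .$$

In both cases $\operatorname{Re}\omega\le L(\mu,S)$. ∎

## S3. The phase inequality

**Lemma S1.** *If $\Gamma=-g<0$, then $B(\omega)\le2\Lambda/(1-g)$ for every real $\omega>\Lambda$.*

*Proof.* Fix $\lambda>\Lambda$, and put

$$b=\frac{2g\lambda}{1-g},\qquad F(\omega)=(\omega+b)A(\omega)-1 .$$

At $\omega=\lambda+iy$ with $y>0$ we have $T\le1$ and $\operatorname{Re}A>0$. Eq. (5) therefore gives

$$-\frac{\operatorname{Im}A}{\operatorname{Re}A}=\frac y\lambda\,\frac{1-gT}{1+gT}\ge\frac y\lambda\,\frac{1-g}{1+g}=\frac y{\lambda+b}.$$

This says that $\operatorname{Im}F(\lambda+iy)\le0$.

The function $F$ is analytic on $\mathbb H_0$, real on the real axis, and $O(1/|\omega|)$ at infinity. For real $\omega>\lambda$, Cauchy's formula on $\mathbb H_\lambda$ gives

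$$F(\omega)=-\frac2\pi\int_0^\infty\frac{y\,\operatorname{Im}F(\lambda+iy)}{y^2+(\omega-\lambda)^2}\,dy\ \ge0 .$$

So $1/A(\omega)\le\omega+b$, which by Eq. (4) means $gB(\omega)\le b$. Let $\lambda\downarrow\Lambda$. ∎

*Proof of Theorem 3.* For real $\omega>\Lambda$ we have $0<A\le\sqrt T\le1$. Therefore

$$1\le\frac1A=\omega+gB\le\omega+\frac{2g\Lambda}{1-g}.$$

Letting $\omega\downarrow\Lambda$ gives the lower bound in Eq. (8). The upper bound is the limit $\alpha\to1$ of Proposition 6.

If $\Gamma\ge0$ or $\mu\ge1$, Theorem 2 gives $\Lambda_\mu\ge L(\mu,1)>0$. Otherwise $L(\mu,1)=1-g$, and $\Lambda_\mu\ge\Lambda>(1-g)/2$. The constant is optimal because $1/(2\sqrt g)\to1/2$ as $g\to1$. ∎

*Proof of Proposition 5.* The other atom lies below $1$ and contributes $1-g/2$ to the mean. On the positive real axis $0<A(\lambda)\le1/\lambda$. For $\lambda\ge2$ this gives

$$\lambda A\ge\Big(1-\frac g2\Big)\frac{\lambda^2}{\lambda^2+g}\ge\frac25 .$$

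Using $(\lambda+gXA)^2\ge4\lambda gXA$, we obtain

$$T(\lambda)\le\frac1{\lambda^2}+\frac1{8\lambda A}\le\frac14+\frac5{16}<1 .$$

At $\omega=\sqrt{gX}$, the atom at $X$ alone gives $B\ge(gX/2)/(2\omega)=\omega/4$. Either $\Lambda\ge\omega$, or Lemma S1 gives $\Lambda\ge(1-g)\omega/8$. ∎

## S4. Results at fixed heterogeneity

We prove Theorem 4.

### A. The lower bound

For real $\lambda>\Lambda$, put $v=xG_x$. Then $\langle v\rangle=A\in(0,1]$ and $\langle v^2\rangle\le1$. Bounding the covariance of $x$ and $v$ gives

$$B=\langle xv\rangle\le A+s\sqrt{1-A^2}.$$

Write $A=\cos\theta$ with $0\le\theta<\pi/2$. Eq. (4) gives

$$\lambda\ge\phi(\theta):=\sec\theta-g\cos\theta-gs\sin\theta .$$

With $t=\tan\theta$, we have $\phi'(\theta)=\cos\theta\,[t^3+(1+g)t-gs]$. The minimum of $\phi$ is therefore at the root $t$ of the theorem, and substitution gives the value $\ell(s)$. For $s>0$ we have $\phi'(0)<0$, so $\ell(s)<1-g$.

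### B. The edge is real for small $s$

**Lemma S2.** *There is an interval around $1-g$, depending only on $g$, with the following property. For every degree law with sufficiently small $s$, the equation $T=1$ has exactly one root in this interval, and this root is $\Lambda$. As $s\to0$, $(\Lambda,A(\Lambda))\to(1-g,1)$ uniformly in the law.*

*Proof.* Let $\delta=(1-g)/2$. On $\mathbb H_\delta$ we have $\operatorname{Re}A>0$, so $|A|\le1/\delta$ and $|G_x|\le1/\delta$ for all $x\ge0$. Moreover,

$$xG_x-G_1=(x-1)\,G_x\,\omega G_1,\qquad\omega G_1=1-gAG_1 .$$

Thus $xG_x-G_1$ has norm $O(s)$ in $L^2(\nu)$, and $G_1=O(1/|\omega|)$, uniformly on $\mathbb H_\delta$. In particular $A=1/(\omega+gA)+O(s)$.

The equation $A_0=1/(\omega+gA_0)$ has only one root with non-negative real part. Hence $A\to A_0$ and $T\to T_0=|A_0|^2$ uniformly on $\mathbb H_\delta$. By Cauchy's estimates, all derivatives converge locally uniformly.

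The set $\{T_0\ge1\}$ is bounded by the usual ellipse. At its vertex $1-g$,

$$\partial_{\operatorname{Re}\omega}T_0=-\frac2{1+g}<0,\qquad\partial^2_{\operatorname{Im}\omega}T_0=-\frac{2(1-g)}{(1+g)^3}<0 .$$

For small $s$, both signs persist for $T$ on a fixed small square $Q$ centred at the vertex. Also $T$ is even in $\operatorname{Im}\omega$. So $T=1$ has a unique real root $\lambda$ in $Q$, this root tends to $1-g$, and $T<1$ on $Q\cap\mathbb H_\lambda$.

For some $\epsilon>0$ we have $T_0\le1-\epsilon$ on $\mathbb H_{1-g-\epsilon}\setminus Q$, so $T<1$ there for small $s$. Since $T>1$ just to the left of $\lambda$, we conclude that $\Lambda=\lambda$. ∎

### C. The optimal law

Let $\theta$ minimise $\phi$, and take $s>0$ small enough that $\ell=\ell(s)>0$. Put

$$A=\cos\theta,\qquad k=\frac{\sin\theta}s=\frac{gA}{1+g+t^2}<A .$$

Consider the quadratic

$$P(x)=(\ell+gAx)\,[A+k(x-1)]-x .$$

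Its leading coefficient is $gAk$. Also $P(1)=-gAks^2$ and $P(0)=\ell(A-k)>0$. So its roots satisfy $0<x_1<1<x_2$ and $(1-x_1)(x_2-1)=s^2$.

The law of mean one on $\{x_1,x_2\}$ therefore has variance $s^2$. On its support, $x/(\ell+gAx)=A+k(x-1)$. Averaging shows that $A$ is the unique positive solution of Eq. (3) at $\omega=\ell$. Hence $T(\ell)=A^2+k^2s^2=1$. Since $\ell(s)\to1-g$, Lemma S2 gives $\Lambda=\ell(s)$ for small $s$.

### D. The uniform expansion

Put $e=x-1$ and $v(x)=x/(\lambda+gAx)$. For $(\lambda,A)$ near $(1-g,1)$, the second $x$-derivatives of $v$ and $v^2$ are bounded on $[0,\infty)$. So are their gradients in $(\lambda,A)$.

Apply Taylor's formula at $x=1$. By Lemma S2, the equations $\langle v\rangle=A$ and $\langle v^2\rangle=1$ hold at $\lambda=\Lambda$. They become

$$A=(\Lambda+gA)^{-1}+\langle e^2r_1\rangle,\qquad1=(\Lambda+gA)^{-2}+\langle e^2r_2\rangle,$$

where the remainders $r_j$ and their gradients are uniformly bounded. Hence $(\Lambda,A)=(1-g,1)+O(s^2)$.

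At a cost $O(s^4)$, we may therefore evaluate the remainders at $(1-g,1)$. There $v=1+(1-g)e/(1+ge)$, so

$$r_1=-\frac{g(1-g)}{1+ge},\qquad r_2=2r_1+\frac{(1-g)^2}{(1+ge)^2}.$$

Solving the two equations gives

$$\Lambda=1-g+\Big\langle e^2\Big(\frac{1+g}2r_2-gr_1\Big)\Big\rangle+O(s^4).$$

The inner bracket equals $(1-g)\psi(x)/2$. This proves Eq. (10). ∎

## S5. The solvable family

We prove Proposition 6. The Marchenko–Pastur transform $f(z)=\mathbb E(Y-z)^{-1}$ satisfies

$$\alpha zf^2+(z+\alpha-1)f+1=0 .$$

For $\zeta>0$, put $m(\zeta)=\langle x/(\zeta+x)\rangle=\mathbb E[Y/(1+\zeta Y)]$. Then $f(-1/\zeta)=\zeta(1-\zeta m)$, and substitution gives

$$m=(1-\zeta m)(1-\alpha\zeta m).$$

For real $\omega>0$ and $\zeta=\omega/(gA)$, Eq. (3) says that $m=gA^2$, and so $\zeta m=\omega A$. With $w=1/A$, we obtain $(w-\omega)(w-\alpha\omega)=g$. This extends to $\mathbb H_0$ by analyticity.

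Put $q=1/B$ and $r=|q|^2$. Eq. (4) gives $w-\omega=g/q$, and therefore

$$(1-\alpha)\omega=q-g/q,\qquad(1-\alpha)w=q-\alpha g/q .$$

Since $\operatorname{Re}q>0$ and $\operatorname{Re}\omega>0$, we have $r>g$. The first relation is a Joukowski map from $\{\operatorname{Re}q>0,\ r>g\}$ onto $\mathbb H_0$.

For non-real $\omega$, Eq. (5) gives

$$\frac{1-gT}{1+gT}=\frac{\operatorname{Im}w}{\operatorname{Re}w}\,\frac{\operatorname{Re}\omega}{\operatorname{Im}\omega}=\frac{(r+\alpha g)(r-g)}{(r-\alpha g)(r+g)} .$$

Hence, by continuity on all of $\mathbb H_0$,

$$T=\frac{(1-\alpha)r}{r^2-\alpha g^2}.$$

This decreases from $1/g$ to $0$ on $r>g$, and equals $1$ at $r=\rho$. The image of the circle $r=\rho$ is an ellipse with semi-axes $(\rho\mp g)/[(1-\alpha)\sqrt\rho]$. The identity $\rho^2-g^2=(1-\alpha)(\rho-g^2)$ turns these into Eq. (11). ∎

## S6. Eigenvalues to the right of the bulk

### A. The limiting operator

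In a tracial $W^*$-probability space with trace $\tau$, let $d,\chi_1,\chi_2$ be free. Here $d$ has law $\nu$, and $\chi_1,\chi_2$ are standard semicircular elements. For $|\Gamma|\le t\le1$, put

$$y_t=d^{1/2}\Big(\sqrt{\tfrac{t+\Gamma}2}\,\chi_1+i\sqrt{\tfrac{t-\Gamma}2}\,\chi_2\Big)d^{1/2}.$$

Identify functions of $d$ with functions of $x$, and let $E$ be the conditional expectation onto them. Moments of $y_t$ and $y_t^*$ are sums over non-crossing pairings [15], with covariances

$$E[y_t\phi y_t]=\Gamma x\langle x\phi\rangle,\qquad E[y_t\phi y_t^*]=E[y_t^*\phi y_t]=tx\langle x\phi\rangle. \tag{S1}$$

In particular, $\tau(d^jy_t^k)$ does not depend on $t$. The operator $y_{|\Gamma|}$ is normal, its spectrum is $I$, and $E(\omega-y_{|\Gamma|})^{-1}=G_x$.

Let $z=a-\mathbb Ea$. For $i\ne j$ and $m\ge2$,

$$\mathbb Ez_{ij}^2=\frac{x_ix_j}N[1+O(1/p)],\quad\mathbb Ez_{ij}z_{ji}=\frac{x_ix_j}N[\Gamma+O(1/p)],\quad\mathbb E|z_{ij}|^m\le\frac{C_mp^{1-m/2}}N .$$

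Expand the normalised trace of a word of length $k$ in $z$ and $z^T$ as a sum over walks. A walk contributes only if it uses each of its links at least twice. Walks with $v$ nodes and $e$ links contribute $O(N^{v-1-e}p^{e-k/2})$. Only trees with each link used exactly twice survive, and their sum is the pairing formula for $y_1$. The same count for two walks sharing a link gives variance $O(1/N)$.

Thus the singular value distribution of $\omega-z$ converges in probability to the law of $|\omega-y_1|$.

Let $\mathbf x=(x_i)$. The count also applies to $N^{-1}\mathbf x^Tz^k\mathbf x$, because a walk that uses each link of a tree exactly twice is closed. So, in probability,

$$N^{-1}\mathbf x^Tz^k\mathbf x\to\tau(d^2y_1^k). \tag{S2}$$

The limits are the Laurent coefficients of $B$ at infinity.

### B. Invertibility where $T<1$

We use the following theorem of Brailovskaya and van Handel [17, Sec. 2.3.2]. Let $X$ be an $n\times n$ Hermitian matrix such that $X-\mathbb EX$ is a sum of independent centred Hermitian matrices of norm at most $R$. Put $\varsigma^2=\|\mathbb E(X-\mathbb EX)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. Let $X_{\rm free}$ have jointly semicircular entries with the same mean and covariance. Then, with probability at least $1-2ne^{-u}$, every eigenvalue of $X$ lies within distance

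$$C\big[(v\varsigma)^{1/2}(\log n)^{3/4}+vu^{1/2}+R^{1/3}\varsigma^{2/3}u^{2/3}+Ru\big]$$

of the spectrum of $X_{\rm free}$.

For the Hermitian dilation of $\omega-z$, we have $\varsigma=O(1)$, $v=O(N^{-1/2})$ and $R=O(p^{-1/2})$. With $u=2\log N$, the distance is $o(1)$. In particular $\|z\|\le C$ with high probability.

**Lemma S3.** *If $\omega\notin I$ and $T(\omega)<1$, then $\|(\omega-z)^{-1}\|\le C(\omega)$ with high probability.*

*Proof.* It suffices to bound $(\omega-z_{\rm free})^{-1}$ for large $N$. We use a Fock-space factorisation of the kind used by Lehner [18]. Write

$$z_{\rm free}=K+K',\qquad K=\sum_kZ_k\otimes o_k,\qquad K'=\sum_kZ_k\otimes o_k^* .$$

Here the real matrices $Z_k$ reproduce the covariance of $z$, and the creation operators satisfy $o_k^*o_l=\delta_{kl}$.

Let $G=\operatorname{diag}(G_{x_i})$. Then $K'GK=\mathbb E[zGz]=\operatorname{diag}(\Gamma x_iA)+o(1)$ in norm. By Eq. (3),

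$$(1-K'G)\,G^{-1}\,(1-GK)=\omega-z_{\rm free}+o(1).$$

Next, $\|(GK)^n\|^2=\|\Phi^n(1)\|$, where $\Phi(M)=\mathbb E[z^TG^*MGz]$. This map is positive and preserves diagonal matrices. With $D=\operatorname{diag}(x_i)$, it satisfies

$$\Phi(1)\le CD,\qquad\Phi(D)\le(T+o(1))D .$$

So the Neumann series for $(1-GK)^{-1}$ is bounded uniformly in large $N$. The same argument applies to $(K'G)^*$, with $z^T$ and $G^*$ in place of $z$ and $G$. All three factors thus have uniformly bounded inverses. ∎

### C. Outliers

We have $a=z'+\mu\mathbf x\mathbf x^T/N$, where $\|z'-z\|=O(1/N)$. By Lemma S3 and a finite covering, $(\omega-z')^{-1}$ is bounded on any given compact subset of $\mathbb H_\Lambda$ with high probability. There

$$\det(\omega-a)=\det(\omega-z')\,[1-\mu B_N(\omega)],\qquad B_N=N^{-1}\mathbf x^T(\omega-z')^{-1}\mathbf x .$$

By Eq. (S2) and the bound on $\|z\|$, $B_N\to B$ in probability for large $|\omega|$. Vitali's theorem, applied along almost surely convergent subsequences, extends this to locally uniform convergence on $\mathbb H_\Lambda$.

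By Hurwitz's theorem, the eigenvalues of $a$ in $\mathbb H_\Lambda$ converge locally to the zeros of $1-\mu B$. Since $\|a\|\le C$ with high probability, the leading real part is at most $\Lambda_\mu+o(1)$. It converges to $\Lambda_\mu$ if $\Lambda_\mu>\Lambda$.

It remains to show that, for each $0<\lambda<\Lambda$, the half-plane $\mathbb H_\lambda$ contains an eigenvalue with high probability.

## S7. Small singular values

Fix $\omega\ne0$. Nodes with $x_i=0$ contribute singular values equal to $|\omega|$, so we delete them in the proofs of the next two lemmas. We then use only that $cp/N\le f_{ij}\le Cp/N$.

**Lemma S4.** *With high probability, $\|(\omega-a)^{-1}\|\le\exp(C\log^2N)$.*

*Proof.* We first exclude concentrated near-null vectors by a net argument in the manner of Ref. [19], and then add one node.

Fix $i$, and let $M$ be $\omega-a$ with row and column $i$ removed. Given the graph, $\det M$ is a non-zero polynomial in the weights, so $M$ is almost surely invertible. Put $\theta_m=N^{-6m-1}$. Let $m_*$ be the least integer with $2^{m_*}\ge N/\log^2N$, and put $\theta=\theta_{m_*}$.

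*Expansion.* Let $W$ be a set of $k\le N/\log^2N$ nodes other than $i$. Each node outside $W\cup\{i\}$ is adjacent to $W$ independently, with probability at least $ck(\log^2N)/N$. By Chernoff's bound and a union bound, with probability $1-O(N^{-2})$ every such $W$ has at least $ck\log^2N$ of these neighbours. Condition on such a graph.

*Near-null vectors are spread.* We claim the following, with probability $1-O(N^{-2})$. Every unit vector $u$ with $\|Mu\|\le\theta$ has at least $2^m$ coordinates of modulus at least $\theta_m$, for each $m\le m_*$.

This is trivial for $m=0$. Suppose that it holds for $u$ at step $m$ and fails at step $m+1$, and put $k=2^m$. Set the coordinates of modulus below $\theta_{m+1}$ to zero, and round the others to a square grid of spacing $\theta_{m+1}$. The resulting vector $u'$ belongs to a fixed set of at most $\exp(Ck\log^2N)$ vectors. It has a set $W$ of $k$ coordinates of modulus at least $\theta_m/2$. Since $\|M\|\le N$, it satisfies $\|Mu'\|\le N^2\theta_{m+1}$.

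Fix such a vector $u'$. For each outside neighbour $r$ of $W$, choose an adjacent $j(r)\in W$, and condition on the weights of all other links. The coordinate $(Mu')_r$ then depends only on $\xi_{rj(r)}$. It is affine in this variable, with slope of modulus at least $\theta_m/(2\sqrt p)$.

The bound on $\|Mu'\|$ thus confines each of these independent variables to an interval of length at most $N^{-3}$. By (A1), this has probability at most $\exp(-ck\log^3N)$. A union bound over $u'$ and $m$ proves the claim.

*Adding node $i$.* The neighbourhood $J$ of $i$ is independent of $M$. Apply the claim to each normalised column of $M^{-1}$ whose norm exceeds $1/\theta$. With probability at least $1-Ne^{-cp/\log^2N}$, the set $J$ meets the set of large coordinates of every such column. Put $\beta=\max_{j,l\in J}|(M^{-1})_{jl}|$. Then

$$\|M^{-1}e_l\|\le\max(1,\beta)/\theta\qquad(l\in J).$$

Column $i$ of $(\omega-a)^{-1}$ is $\Delta^{-1}\big(1,\sum_{l\in J}a_{li}M^{-1}e_l\big)$, where

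$$\Delta=\omega-\sum_{j,l\in J}a_{ij}(M^{-1})_{jl}a_{li}.$$

If $\beta\le N^{-3}$, then $|\Delta|\ge|\omega|/2$. Otherwise choose $j,l$ attaining $\beta$. With the remaining variables fixed,

$$|\Delta|=\frac\beta p\,\big|(\xi_{ij}-\gamma_1)(\xi_{li}-\gamma_2)-\gamma_3\big|$$

for some complex $\gamma_1,\gamma_2,\gamma_3$. In a bounded square, the last factor is below $\epsilon$ on a set of area $O(\sqrt\epsilon)$. Take $\epsilon=N^{-4}$, and use (A1) and Fubini's theorem.

In both cases, $|\Delta|\ge N^{-9}\max(1,\beta)$ with probability $1-O(N^{-2})$. Column $i$ then has norm at most $N^{11}/\theta$. A union bound over $i$ completes the proof. ∎

**Lemma S5.** *For $\eta\ge p^{-1/4}$, the expected fraction of singular values of $\omega-a$ below $\eta$ is at most $C\eta$.*

*Proof.* The matrix $a-z$ has rank at most one, up to an error $O(1/N)$. It therefore suffices to treat $Y=\omega-z$. Put $v_i=\eta[(YY^*+\eta^2)^{-1}]_{ii}\le1/\eta$, and let $\bar v$ be the average of the $v_i$.

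Let $Y_i$ be the minor without node $i$, and let $r_i$ be row $i$ of $z$ without its diagonal entry. Put $P_i=\eta(Y_i^*Y_i+\eta^2)^{-1}$ and $Q_i=r_iP_ir_i^T$. Then

$$\frac\eta{v_i}=\min_{u_i=1}\big(\|u^*Y\|^2+\eta^2\|u\|^2\big)\ge\min_{u'}\big(\|u'^*Y_i-r_i\|^2+\eta^2\|u'\|^2\big)=\eta Q_i .$$

The entries of $r_i$ are independent, centred, and independent of $Y_i$. Given $Y_i$, the variable $Q_i$ has mean at least $cN^{-1}\operatorname{Tr}P_i$ and variance at most $C/(p\eta^2)$. By interlacing, $|N^{-1}\operatorname{Tr}P_i-\bar v|\le C/(N\eta)$.

So $Q_i\ge c\bar v-\delta_i$, where $\delta_i\ge0$ and $\mathbb E\delta_i\le C/(\eta\sqrt p)$. Multiply by $v_i$, use $v_iQ_i\le1$, and average. This gives

$$c\,\mathbb E\bar v^2\le1+\frac C{\eta^2\sqrt p}\le C'.$$

The fraction of singular values below $\eta$ is at most $2\eta\bar v$. ∎

By these lemmas and (A2), singular values below $p^{-1/4}$ contribute $O(p^{-1/4}\log^2N)=o(1)$ in probability to $N^{-1}\log|\det(\omega-a)|$. Those between $p^{-1/4}$ and $\delta$ contribute $O(\delta\log(1/\delta))$ in expectation. Since also $\|a\|\le C$ with high probability, the logarithm is uniformly integrable in probability.

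Girko's Hermitisation lemma [20, Lemma 4.3] states that this property, together with convergence of the singular value distributions for almost every $\omega$, implies convergence in probability of the eigenvalue distribution. The limit has as its logarithmic potential the mean logarithm of the limiting singular value law. Here it is the Brown measure of $y_1$, with potential $U_1$, where

$$U_t(\omega)=\tau\log|\omega-y_t| .$$

## S8. The eigenvalues reach the edge

**Lemma S6.** *If $\omega\notin I$ and $T(\omega)>1$, then $U_1(\omega)>U_{|\Gamma|}(\omega)$.*

*Proof.* We make strict the monotonicity of the regularised determinant under added circular noise, an idea due to Śniady [21]. For $\eta>0$ and $Y=\omega-y_t$, put

$$U_{t,\eta}=\tfrac12\tau\log(Y^*Y+\eta^2),\quad V=\eta\,\tau[d(Y^*Y+\eta^2)^{-1}],\quad\hat A=\tau[d(Y^*Y+\eta^2)^{-1}Y^*].$$

These are smooth for $\eta>0$ and $t>|\Gamma|$. Let $w_x=\omega-\Gamma x\hat A$ and $D_x=(\eta+txV)^2+|w_x|^2$. The operator-valued Dyson equation [15] for the Hermitian dilation of $Y$, with the covariances (S1), reads

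$$V=\Big\langle\frac{x(\eta+txV)}{D_x}\Big\rangle,\qquad\hat A=\Big\langle\frac{x\bar w_x}{D_x}\Big\rangle,\qquad\partial_\eta U_{t,\eta}=\Big\langle\frac{\eta+txV}{D_x}\Big\rangle. \tag{S3}$$

The two diagonal blocks give the same $V$, because they solve the same linear equation once the common denominator is fixed.

The first two equations say that

$$\Psi=\langle\log D_x\rangle-tV^2+\Gamma\operatorname{Re}\hat A^2$$

is stationary in $V$ and $\hat A$. Hence $\Psi$ and $2U_{t,\eta}$ have the same $\eta$-derivative. Both equal $2\log\eta+o(1)$ as $\eta\to\infty$, so they coincide. Stationarity also gives $d\Psi/dt=V^2$. Therefore

$$U_{1,\eta}-U_{|\Gamma|,\eta}=\frac12\int_{|\Gamma|}^1V^2\,dt. \tag{S4}$$

Next we note that $|\Gamma|T\le1$ off $I$. For $\Gamma<0$, $\operatorname{Re}A$ has the sign of $\operatorname{Re}\omega$. For $\Gamma>0$, $\operatorname{Im}A$ has the sign of $-\operatorname{Im}\omega$. Eq. (5) then gives the inequality away from the axes, and continuity gives it on them.

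Fix $t\in(1/T,1)$, so that $t>|\Gamma|$. Suppose that $V\to0$ along a sequence $\eta\to0$. The first equation of (S3) gives $\langle x^2/D_x\rangle<1/t$. So $\hat A$ is bounded, and the functions $x\bar w_x/D_x$ are bounded in $L^2(\nu)$.

Pass to a subsequence with $\hat A\to A'$, and put $G'_x=1/(\omega-\Gamma xA')$. Fatou's lemma and uniform integrability give

$$\langle x^2|G_x'|^2\rangle\le1/t,\qquad A'=\langle xG'_x\rangle .$$

Subtracting from Eq. (3), we find

$$A-A'=\Gamma\langle x^2G_xG'_x\rangle(A-A').$$

The prefactor has modulus at most $|\Gamma|\sqrt{T/t}\le\sqrt{|\Gamma|/t}<1$. So $A'=A$, and hence $T\le1/t$. This is a contradiction.

Thus $\liminf_{\eta\to0}V>0$ for every $t\in(1/T,1)$. Fatou's lemma in Eq. (S4) proves the lemma. ∎

*End of the proof of Theorem 1.* Suppose that $\lambda>0$ and that the Brown measure of $y_1$ gives no mass to $\mathbb H_\lambda$. Then $U_1-U_{|\Gamma|}$ is harmonic on the connected set $\mathbb H_\lambda\setminus I$. It vanishes for large $|\omega|$, because $\tau(y_t^k)$ does not depend on $t$. It therefore vanishes on the whole set, and Lemma S6 gives $T\le1$ there.

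Since $I$ has zero area, the two potentials have the same distributional Laplacian on $\mathbb H_\lambda$. So the spectral measure of $y_{|\Gamma|}$ gives no mass to $\mathbb H_\lambda$, that is, $I\cap\mathbb H_\lambda=\emptyset$. Hence $\lambda\ge\Lambda$.

For each $0<\lambda<\Lambda$, a positive fraction of the eigenvalues of $a$ thus lies in $\mathbb H_\lambda$ with high probability. Together with Section S6 C, this proves Theorem 1. ∎
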